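\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\term}[1]{\textit{#1}}
\newcommand{\eps}{\epsilon}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vk}{\mathbf{k}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\vone}{\mathbf{1}}
\newcommand{\ba}{\bar a}
\newcommand{\bb}{\bar b}
\DeclareMathOperator{\spr}{sp}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\win}{in}
\DeclareMathOperator{\wout}{out}

\title{Worst-case scaling of the peeling decoder for MET ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known scaling law for LDPC ensembles on the binary erasure channel calls
for a block length $N$ of order $\delta^{-2}$ at distance $\delta$ below
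threshold. Hinton and Wilson solved the mean evolution of the peeling decoder
for multi-edge type (MET) ensembles as a step toward a similar law. We show
that the worst-case exponent for these ensembles is three. For every fixed MET
ensemble with bounded degrees, one erasure channel, optional puncturing, and
threshold in $(0,1)$, a given positive fraction of the bits stays erased with
probability at most $Ce^{-cN\delta^3}$. Conversely, for each $\kappa<3$ we
construct a punctured ensemble with three edge types that loses a positive
fraction of its transmitted bits with probability tending to one at
$\delta=N^{-1/\kappa}$. An unpunctured ensemble does the same for
$\kappa<9/4$. Each example has a marginally stable edge type.
\end{abstract}

\section{Introduction}
The peeling decoder of Luby \textit{et al.}~\cite{Luby} turns iterative
decoding of low-density parity-check (LDPC) codes on the binary erasure channel
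(BEC) into a Markov chain. The mean of the chain gives the threshold $\eps^*$,
and its fluctuations give the waterfall. For ensembles with one edge type and
a single, nonzero critical point, Amraoui \textit{et al.}~\cite{Amraoui} showed
that a failure of linear size has probability
$Q(\sqrt N(\eps^*-\eps)/\alpha)+o(1)$. Dembo and Montanari~\cite{Dembo} proved
the first correction to this law for left-regular Poisson ensembles. Cycle
codes have the wider window $N^{-1/3}$~\cite{Amraoui}, but their transition is
continuous and the failures inside that window have sublinear size.

Multi-edge type (MET) ensembles~\cite{RU} allow structured connections,
punctured nodes and degree-1 nodes. Hinton and Wilson~\cite{HW} found the mean
number of degree-1 check nodes of each type at every point of a
multidimensional state space, with a scaling law as the stated goal. Later
work uses the $\sqrt N$ scale in a conjecture for punctured
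ensembles~\cite{AS} and in estimates for coupled protographs~\cite{SO}. We
know of no earlier bound on the scale that covers all MET ensembles, and of no
fixed ensemble whose large failures occur on another scale.

In this paper we find the worst case. For any fixed MET ensemble with one
erasure channel and threshold in $(0,1)$, a block length
$N\gg(\eps^*-\eps)^{-3}$ rules out failures of linear size. No assumption is
made on critical points or stability. The reason is a lower bound of order
$(\eps^*-\eps)^{3/2}$ on the solution of~\cite{HW}, with an exponent that
depends neither on the degrees nor on the number of edge types. We then
construct ensembles showing that neither $3/2$ nor $3$ can be lowered. They
have one nonzero critical point and a discontinuous transition. A marginally
stable edge type leaves behind a sublinear set of nodes, and this set holds the
rest of the graph at the critical point.

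Section~\ref{sec:bg} fixes notation. Section~\ref{sec:socket} gives a form of
the decoder whose concentration is uniform over the state space.
Section~\ref{sec:upper} presents the general bound and
Section~\ref{sec:example} the construction. Section~\ref{sec:disc} discusses
both. The two longer derivations are in the appendices.

\section{Background}
\label{sec:bg}
\subsection{Multi-edge type ensembles}
We follow the notation of~\cite{RU,HW}. An ensemble is given by polynomials
$\nu(\mathbf r,\vx)$ and $\mu(\vx)$. Their coefficients, times the
transmitted length $N$, count the variable and check nodes of each class. The
exponent of $x_i$ is the number of sockets of type $i$, and every node has at
least one socket. A variable node is either punctured ($r_0$) or sent once
over the BEC with erasure probability $\eps$ ($r_1$). We write $\nu(\eps,\vx)$
for the value at $\mathbf r=(1,\eps)$. The $E_i$ sockets of type $i$ on each
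side are matched uniformly, and $N$ runs over lengths for which all node counts
are integers. The edge-perspective profiles are $\lambda_i=N\nu_{x_i}/E_i$ and
$\rho_i=N\mu_{x_i}/E_i$.

Density evolution acts on $\vz=(\vx,\vy)$ in the unit cube by the monotone map
\[
 F(\eps,\vz)=\bigl(\vone-\boldsymbol\rho(\vone-\vy),\
   \boldsymbol\lambda(\eps,\vx)\bigr).
\]
Letters $a,b$ index the coordinates of $\vz$. The \term{conjugate} $\ba$ is
the other coordinate of the same edge type, and $E_a$ is the number of edges of
that type. Each entry $J_{ab}=\partial F_a/\partial z_b$ of the Jacobian is a
polynomial with nonnegative coefficients, either in $(\eps,\vx)$ or in
$\vone-\vy$. We call this property \term{positivity}. With $D$ the largest
degree,
\begin{align}
 E_aJ_{ab}&=E_bJ_{\bb\ba},\label{eq:recip}\\
 z_bJ_{ab}&\le DF_a.\label{eq:euler}
\end{align}
Equation~\eqref{eq:recip} is the symmetry of the Hessians of $\nu$ and $\mu$,
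which also underlies potential functions~\cite{Yedla}.
Inequality~\eqref{eq:euler} holds term by term for variable nodes. For check
nodes it holds because having exactly one erased input is no more likely than
having at least one.

\subsection{Threshold and scaling exponent}
A point with $\vz\le F(\eps,\vz)$ is a \term{subsolution}. It is
\term{nontrivial} if $z_az_{\ba}>0$ for some $a$. The \term{threshold}
$\eps^*$ is the supremum of those $\eps$ that have no nontrivial subsolution.
Iterating $F$ from $\vone$ gives the largest subsolution, so this is the usual
density evolution threshold.

Under any reasonable schedule, peeling stops at the largest stopping set of
erased nodes~\cite{HW}. Let $P_\gamma(N,\eps)$ be the probability that this
set has at least $\gamma N$ nodes. As in~\cite{Amraoui}, fixing $\gamma>0$
separates the waterfall from the error floor. The \term{scaling exponent} of
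the ensemble is the infimum of those $\kappa>0$ for which
\[
 P_\gamma(N,\eps^*-N^{-1/\kappa})\to0\quad\text{for every }\gamma>0.
\]

Positive constants $c,C$ may depend on the ensemble and on $\gamma$. We write
$f\lesssim g$ for $f=O(g)$, $f\asymp g$ when this holds in both directions, and
$f\ll g$ for $f=o(g)$.

\section{Peeling one edge at a time}
\label{sec:socket}
The differential equations of~\cite{HW} divide by the remaining number of edges
of each type. We need estimates that stay valid when some types are nearly
exhausted, so we reveal and delete one edge per step.

A variable node is \term{intact} if it is erased and has all of its sockets. A
remaining variable socket is \term{ready} if its node is not intact. A check
socket is ready if it is the last one on its node. An \term{$x_i$-step} takes
a ready check socket of type $i$, reveals its partner, and deletes both. A
\term{$y_i$-step} does the same from a ready variable socket. The choice of
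ready socket may depend on the past, and the partner is uniform among the $m_i$
remaining candidates. When no socket is ready, the intact nodes form the
largest stopping set.

Start from $\vz=\vone$, and let each step multiply the coordinate it is named
after by $1-1/m_i$. This is a discrete, two-sided form of the change of
variables in~\cite{HW}. It gives $m_i=E_ix_iy_i$ exactly. Let $R_a$ be the
number of sockets that can start an $a$-step.

We track two kinds of counts. For each variable class, of degree $\vd$, let
$V$ be its number of intact nodes, with \term{nominal value}
$\mathbb E[V(0)]\vx^{\vd}$. For $|\vk|=\sum_i k_i\ge2$, let $W_{\vk}$ count the
sets of remaining sockets that lie on one check node and have $k_i$ members of
type $i$. Its nominal value is $W_{\vk}(0)\vy^{\vk}$.

\begin{lemma}
\label{lem:conc}
For every $\eta>0$, with probability at least $1-Ce^{-cN\eta^2}$, at all times
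every count is within $\eta N$ of its nominal value and
\begin{equation}
 \bigl|R_a-E_az_{\ba}(z_a-F_a(\eps,\vz))\bigr|\le\eta N
 \quad\text{for all }a.\label{eq:ready}
\end{equation}
The constants are uniform in the erasure probabilities, which may here differ
from class to class.
\end{lemma}
\begin{IEEEproof}
Let $G$ be a count with nominal value proportional to $\vz^{\vk}$. An
$a$-step with $m$ candidates has mean increment $-k_aG/m$. If $k_a\ge1$ then
$G\le Cm$, so the mean increment equals $[(1-1/m)^{k_a}-1]G+O(1/m)$. The sum
of $1/m$ over all steps is $O(\log N)$. Hence the deviation of $G$ from its
nominal value is
\begin{equation}
 \Delta^G_t=\vz(t)^{\vk}\Delta^G_0+\sum_{s\le t}
 \frac{\vz(t)^{\vk}}{\vz(s)^{\vk}}\,\xi^G_s+O(\log N).\label{eq:dev}
\end{equation}
Here $\xi^G_s$ is the centered increment, which is bounded, and the ratio
stands for the product of the factors applied after step $s$. The ratios
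increase with $s$ and are at most one. Summation by parts therefore bounds the
sum by $2\max_t|\sum_{s\le t}\xi_s^G|$. The maximal Azuma--Hoeffding
inequality controls this quantity and $\Delta_0^G$. The logarithm is
absorbed, since the lemma is trivial for $\eta=O(N^{-1/2})$.

The type-$i$ variable sockets that are not ready number $\sum d_iV$, with
nominal value $E_ix_i\lambda_i$. By inclusion--exclusion, the type-$i$ check
sockets that are not ready number $\sum_{\vk}(-1)^{|\vk|}k_iW_{\vk}$. The
nominal value of this sum is its mean when sockets are kept independently with
probabilities $\vy$, namely $E_iy_i(1-\rho_i(\vone-\vy))$. Subtracting from
$m_i$ and rescaling $\eta$ gives~\eqref{eq:ready}.
\end{IEEEproof}

Puncturing can leave some messages erased forever. Let $\Phi$ be the largest
set of coordinates whose indicator vector is a subsolution, and call its
members \term{frozen}. This set is the same for all $\eps<1$. It contains
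every coordinate at which a subsolution equals one.

If $y_i$ is frozen, every type-$i$ variable socket lies on a punctured node
whose other sockets have frozen $x$-coordinates. If $x_i$ is frozen, every
type-$i$ check socket shares its node with another socket whose $y$-coordinate
is frozen. In both cases the socket cannot become ready before some frozen
coordinate has had a step. Thus $\vz_\Phi=\vone$ throughout decoding.

\section{Bound for general MET ensembles}
\label{sec:upper}
Define
\[
 \err(\eps,\vz)=\max_a z_{\ba}\,|z_a-F_a(\eps,\vz)|.
\]
At $\vy=\boldsymbol\lambda(\eps,\vx)$ this is, within constant factors, the
largest absolute value among the degree-1 check fractions of~\cite{HW},
\[
 \mu_{\mathbf e_i}(\eps,\vx)=\nu_{x_i}(\eps,\vx)
 \bigl[x_i-1+\rho_i(\vone-\boldsymbol\lambda(\eps,\vx))\bigr].
\]

\begin{theorem}
\label{thm:gap}
Suppose $0<\eps^*<1$ and fix $\gamma>0$. There is $c>0$ such that
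\[
 \err(\eps,\vz)\ge c\,(\eps^*-\eps)^{3/2}
\]
whenever $0\le\eps<\eps^*$, $\vz_\Phi=\vone$ and $\nu(\eps,\vx)\ge\gamma$.
\end{theorem}

The {\L}ojasiewicz inequality~\cite{BCR} gives such a bound with some exponent
that depends on the ensemble. The content of the theorem is the value $3/2$.
We prove it in Appendix~\ref{app:gap} and draw the consequence here.

\begin{theorem}
\label{thm:upper}
Suppose $0<\eps^*<1$ and fix $\gamma>0$. For all $N$ and all $\eps<\eps^*$,
\[
 P_\gamma(N,\eps)\le C\exp\bigl(-cN(\eps^*-\eps)^3\bigr).
\]
In particular, the scaling exponent is at most $3$.
\end{theorem}
\begin{IEEEproof}
Apply Lemma~\ref{lem:conc} with $\eta=c_1(\eps^*-\eps)^{3/2}$ and $c_1$ small.
When the decoder stops, all $R_a$ vanish, so $\err(\eps,\vz)\le C\eta$. If
$\gamma N$ nodes are intact, then also $\nu(\eps,\vx)\ge\gamma/2$. Since
$\vz_\Phi=\vone$, this contradicts Theorem~\ref{thm:gap}.
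\end{IEEEproof}

\section{Ensembles with exponent near three}
\label{sec:example}
\subsection{Construction}
All check nodes have degree three. The check update $x=2y-y^2$ has the inverse
\[
 h(x)=1-\sqrt{1-x}=\sum_{k\ge1}a_kx^k,
\]
where every $a_k$ is positive and rational, $a_1=1/2$ and $a_2=1/8$. Fix an
integer $q\ge2$ and let $h_q(x)=\sum_{k\le3q-2}a_kx^k$. Truncating this series
is the device behind Shokrollahi's right-regular ensembles~\cite{Shok}. For a
small rational $\beta>0$, let $\nu$ and $\mu$ be the following, up to a common
normalizing factor:
\begin{align*}
 \nu&=\frac{r_1}{\eps_0}\Bigl(\frac{x_1^2}{6}+\frac{4x_1^3}{27}\Bigr)
   +\omega r_1x_2x_3^3\\
 &\quad+r\Bigl[\int_0^{x_2}h_q(t)\,dt
   +\beta\bigl(x_1-\tfrac34\bigr)x_2^{2q}\Bigr],\\
 \mu&=\tfrac13x_1^3+\tfrac13x_2^3+\omega x_3^3 .
\end{align*}
The \term{punctured version} has
\[
 r=r_0,\quad \eps_0=\frac7{9(1-\beta)},\quad
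 \omega=1-h_q(1)-\frac{q\beta}2 .
\]
The \term{unpunctured version} has $q=2$ and
\[
 r=\frac{r_1}{\eps_0},\quad \eps_0=\frac79+\beta,\quad
 \omega=1-\frac{h_2(1)+\beta}{\eps_0}.
\]
These values balance the sockets of each type. For small $\beta$ all
coefficients are nonnegative, because $2q-1\le3q-2$, $h_q(1)<1$ and
$h_2(1)=93/128<7/9$. The design rate is positive, since
$17/(54\eps_0)+\int_0^1h_q>2/3$.

Let $n=E_1=E_2$, a constant multiple of $N$. We call the nodes $x_1^2$ and
$x_1^3$ \term{main nodes} and the nodes $x_1x_2^{2q}$ \term{links}. The third
edge type serves only to supply known values to the second.

\begin{lemma}
\label{lem:thr}
For small $\beta$, both versions have $\eps^*=\eps_0$. At threshold the only
nonzero fixed point has $\vx=(3/4,0,0)$.
\end{lemma}
\begin{IEEEproof}
Let $\eps\le\eps_0$. A subsolution satisfies $h(x_i)\le\lambda_i(\eps,\vx)$.
We have $\lambda_3\le\eps x_3^2$, while $h(x)\ge\frac{27}{32}x^2$ and
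$\eps_0<\frac{27}{32}$. So $x_3=0$.

Put $s=x_1-3/4$ and $\phi(x)=x/3+4x^2/9$. The other two inequalities imply
\begin{align}
 h(x_1)&\le(\eps/\eps_0)\phi(x_1)+\beta x_2^{2q},\label{eq:one}\\
 h(x_2)&\le h_q(x_2)+2q\beta s\,x_2^{2q-1}.\label{eq:two}
\end{align}
With $t=\sqrt{1-x_1}$, direct expansion gives
\begin{equation}
 h(x_1)-\phi(x_1)=\frac{(1-t)(4t+8)}{9(t+1/2)^2}\,s^2 .\label{eq:fold}
\end{equation}
Suppose $x_2>0$. Then \eqref{eq:two} gives $s>0$ and
$x_2^q\le2q\beta s/a_{3q-1}$. For $s>0$ the right side of \eqref{eq:fold} is
at least $s^2/4$, so \eqref{eq:one} gives
$1/4\le\beta(2q\beta/a_{3q-1})^2$. This is false for small $\beta$.

Hence $x_2=0$. By \eqref{eq:one} and \eqref{eq:fold}, either $x_1=0$, or
$\eps=\eps_0$ and $x_1=3/4$. The latter is a fixed point, with $y_1=1/2$.
\end{IEEEproof}

The punctured version shows that Theorem~\ref{thm:gap} is sharp. At
$\eps=\eps_0-\delta$ take $\vx=(3/4,x_2,0)$ with
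$\beta x_2^{2q}=\delta/(2\eps_0)$, and $\vy=\boldsymbol\lambda(\eps,\vx)$. Then
$\vy=(1/2,h_q(x_2),0)$, and
\[
 \err=y_2(x_2-2y_2+y_2^2)\asymp x_2^{3q}\asymp\delta^{3/2}.
\]

\subsection{Failure below threshold}
Consider the second edge type alone. At state $x$ it has about $nx^{3q}$
degree-1 checks, with fluctuations of order $\sqrt{nx^3}$. The two orders meet
at
\[
 \chi=n^{-1/(6q-3)}.
\]
A similar balance sets the size of the critical Karp--Sipser core~\cite{BCC}.
Appendix~\ref{app:stall} proves the statement we need.

\begin{lemma}
\label{lem:stall}
Consider a fixed ensemble with one edge type, $n$ edges and checks of degree
three. Erase its variable nodes independently, with class probabilities for
which the variable update is $y=(1-\delta')h_q(x)$, where
$0\le\delta'=O(\chi^{3q-2})$. Give $y$-steps priority. If $u=o(\chi)$, then
the decoder stops with $x>u$ with probability tending to one.
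\end{lemma}

\begin{theorem}
\label{thm:lower}
Take either version with $\beta$ small, and let $\eps=\eps^*-\delta$ with
\[
 0\le\delta=o\bigl(N^{-2q/(6q-3)}\bigr).
\]
With probability tending to one, at least $(5/32-o(1))n$ transmitted bits stay
erased. The scaling exponent is therefore at least $3-3/(2q)$, which is $9/4$
for the unpunctured version.
\end{theorem}
\begin{IEEEproof}
Draw the type-2 matching in advance. Give the type-1 variable sockets
independent uniform labels in $[0,1]$, in the manner of~\cite{JL}. Let each
$x_1$-step use the remaining variable socket with the largest label. The
schedule does not see the labels, so this partner is uniform given the past and
Lemma~\ref{lem:conc} applies.

Call a variable node \term{low} if it is erased, has no type-3 socket, and has
no label above $3/4$. Let $S$ be the largest set of low nodes to which no
type-2 check is joined by exactly one edge. It contains all low main nodes,
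and these number $(5/32+o(1))n$ with high probability.

The rest of $S$ is the result of peeling the type-2 graph with the low nodes
erased. An erased link is low with probability $3/4$, which cancels the term
$-\frac34\beta x_2^{2q}$ in $\nu$. So Lemma~\ref{lem:stall} applies, with
$\delta'=0$ in the punctured version and $\delta'=\delta/\eps_0=o(\chi^4)$ in
the other. Since $q\ge2$, we have $\delta+n^{-1/2}\ll\chi^{2q}$. Choose
$u=o(\chi)$ with
\[
 u^{2q}\gg\delta+n^{-1/2}.
\]
By Lemmas~\ref{lem:conc} and~\ref{lem:stall}, with high probability $S$
contains at least $cnu^{2q}$ links.

Now run the decoder on the whole graph. Let $\tau$ be the first time that an
$x_1$-step is about to use a label at most $3/4$. Until then, all of $S$ stays
intact. Indeed, an earlier $x_1$-step cannot reach a low node, and a type-2
check joined to $S$ has at least two sockets while $S$ is intact. It suffices
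to show that with high probability $\tau$ never occurs.

At time $\tau$ the intact main nodes are exactly the low ones. Comparing their
binomial counts with Lemma~\ref{lem:conc} gives $x_1=3/4+O_P(n^{-1/2})$, where
$O_P$ denotes a bound in probability. Counting the type-1 sockets of $S$,
\[
 x_1y_1=\frac{m_1}n\ge\frac{\eps}{\eps_0}x_1\phi(x_1)+cu^{2q}-O_P(n^{-1/2}).
\]
As $\phi(3/4)=1/2$, we get $y_1\ge1/2+cu^{2q}/2$ with high probability. But
then
\[
 R_{x_1}=ny_1(x_1-2y_1+y_1^2)+O_P(\sqrt n)
\]
is negative, which is impossible.
\end{IEEEproof}

\section{Discussion of the exponents}
\label{sec:disc}
By Theorems~\ref{thm:upper} and~\ref{thm:lower}, the supremum of the scaling
exponent over the ensembles of Section~\ref{sec:bg} with $0<\eps^*<1$ is
exactly $3$. Three edge types suffice to approach it. A law of the form
$Q(\sqrt N(\eps^*-\eps)/\alpha)$, with or without a shift of order $N^{-2/3}$,
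therefore cannot hold for all MET ensembles with one nonzero critical point.
For the unpunctured example at $\eps^*-\eps=N^{-0.47}$, that law predicts a
failure probability tending to zero, and the true limit is one.

The effect needs several edge types. With one type, a residual graph of linear
size has $x$ and $y$ of order one, and the margin in Theorem~\ref{thm:gap} is
linear in $\eps^*-\eps$. With several, one type can be nearly exhausted while
another sits at its critical point.

Our examples meet the stability condition with equality in the second edge
type, and our bounds concern failures of linear size. We have not determined
whether strict stability restores the exponent $2$, or whether a single
ensemble attains $3$. Without puncturing, the results place the worst exponent
between $9/4$ and $3$.

\appendices
\section{Proof of Theorem~\ref{thm:gap}}
\label{app:gap}
Put $\delta=\eps^*-\eps$. We suppose that there are points with
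$\err\ll\delta^{3/2}$. Raising $\eps$ to $\eps^*$ creates a surplus of order
$\delta$, which pays for a move of order $\sqrt\delta$ in a critical direction.
The product of the two outweighs all the errors. We spread it over the
coordinates and obtain a subsolution that contradicts the definition of
$\eps^*$.

We use two standard facts~\cite{BCR}. A semialgebraic family of nonempty sets
has a semialgebraic selection. A semialgebraic function of small $\delta>0$ is
either zero or a convergent Puiseux series, which can be differentiated term by
term. In particular, any two nonnegative such functions satisfy $f\ll g$ or
$f\gtrsim g$. All curves below are semialgebraic, and all limits are taken as
$\delta\downarrow0$.

\subsection{Reduction}
Call $z_bz_{\bb}$ the \term{mass} of an edge type. If $\err\le\eta$, then
setting both coordinates of a type of mass $O(\eta)$ to zero leaves
$\err=O(\eta)$. Indeed, \eqref{eq:recip} and \eqref{eq:euler} give
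$z_{\ba}J_{ab}\le CF_{\bb}$. So for $a$ of another type, lowering $z_b$ to
zero changes $z_{\ba}F_a$ by at most
$Cz_bF_{\bb}\le C(z_bz_{\bb}+\eta)$.

Let $\eta(\delta)$ be the minimum of $\err(\eps^*-\delta,\cdot)$ over the
points allowed in the theorem, or $\infty$ if there are none. It is positive
for $0<\delta\le\eps^*$. Otherwise, zeroing the types of mass zero would give
a subsolution, and it would be nontrivial because
$\sum_iE_ix_i\lambda_i\ge N\nu>0$. By compactness only small $\delta$ matter.
Suppose then that
\begin{equation}
 \eta\ll\delta^{3/2},\label{eq:contra}
\end{equation}
and select minimizers $\vz(\delta)\to\vz^0$.

Some transmitted term of $\nu$ is positive at $\vx^0$. If not, neither $\nu$
nor $\err$ would depend on $\eps$ at $\vz^0$, and $\eta(\eps^*)$ would vanish.
This node class has a socket type $i$ with $x_i\notin\Phi$, since otherwise
there would be a nontrivial subsolution for every $\eps>0$. Also
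$y_i\notin\Phi$, as the class is transmitted, and
$x_i^0y_i^0=x_i^0\lambda_i(\eps^*,\vx^0)>0$.

Keep only the types that have no frozen coordinate and have mass $\gg\eta$.
Type $i$ is among them. Set the frozen coordinates to one and the other
discarded coordinates to zero. If $\bb\in\Phi$, then $F_{\bb}\equiv1$ on the
face $\vz_\Phi=\vone$, so by \eqref{eq:recip} $z_b$ does not affect the kept
components of $F$. The errors on the kept coordinates thus remain $O(\eta)$.

From now on $F$ denotes this reduced map, on $\ell$ coordinates, at $\eps^*$
unless stated otherwise. It retains positivity, \eqref{eq:recip} and
\eqref{eq:euler}, and it has these properties:
\begin{itemize}
\item[(A)] No subsolution at $\eps^*$ has a coordinate equal to one.
\item[(B)] No subsolution at $\eps<\eps^*$ is nontrivial.
\item[(C)] $z_a-F_a(\eps^*-\delta,\vz)=O(\eta/z_{\ba})=o(z_a)$ for all $a$, and
$\vz^0$ is a nontrivial fixed point.
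\end{itemize}

\subsection{Classes of the Jacobian}
At a given point, draw an arc $b\to a$ if $J_{ab}>0$. A \term{class} is a
strongly connected component, and $\spr$ denotes spectral radius. This
decomposition is standard for monotone polynomial systems~\cite{EY}. Here
\eqref{eq:recip} adds a symmetry: $b\to a$ implies $\ba\to\bb$. So the
conjugate $\bar K$ of a class $K$ is a class with the same spectral radius.

\begin{lemma}
\label{lem:class}
Let $\vw$ be a subsolution at $\eps^*$ and let $J=J(\vw)$.
\begin{itemize}
\item[(i)] Every class $K$ with $\spr J_K\ge1$ satisfies $K=\bar K$.
\item[(ii)] If a set $K=\bar K$ lies in the support of $\vw$ and $J_K$ is
irreducible, then $F_a(\vw)=w_a$ for all $a\in K$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
(i) Extend the Perron vector of $J_K$ by zeros to $\vu$, so that $J\vu\ge\vu$.
Suppose that no arc goes from $K$ to $\bar K$. For $y$-coordinates $b,b'\in K$
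we then have $J_{\bb b'}(\vw)=0$. By positivity and (A), $J_{\bb b'}$ vanishes
identically. By \eqref{eq:recip}, $\partial_{b'}J_{ab}$ is a multiple of
$\partial_{\ba}J_{\bb b'}$, so it vanishes too. The check components of $F$
are therefore affine along $\vu$, and the variable components are convex.
Hence
\[
 F(\vw+t\vu)\ge F(\vw)+tJ\vu\ge\vw+t\vu
\]
for $t\ge0$, up to the value at which a coordinate reaches one. This
contradicts (A). So there is an arc from $K$ to $\bar K$. The same argument
for $\bar K$ gives an arc back, and $K=\bar K$.

(ii) Suppose $F_a(\vw)>w_a$ with $a\in K$. Replacing $\vw$ by
$(\vw+F(\vw))/2$ keeps the hypotheses and this strict inequality. After $\ell$
replacements, $\vw$ and $F(\vw)$ have the same support, and by \eqref{eq:euler}
no arc leaves it. Enlarge $K$ to its class, which is still self-conjugate.

Let $L$ be the set of coordinates in the support from which $K$ can be reached.
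On the face where the coordinates off the support vanish, positivity shows that
$F_L$ depends only on $\eps$ and the coordinates in $L$. We may thus set all
coordinates outside $L$ to zero.

Every other class in $L$ has spectral radius below one. Otherwise it would be
self-conjugate by (i), and conjugating its path to $K$ would give a path back.
Let $L'=L\setminus K$. No arc goes from $K$ to $L'$. Define
\[
 u_b=\theta^{\,\mathrm{dist}(a,b)}\ \ (b\in K),\qquad
 \vu_{L'}=-\theta'(I-J_{L'})^{-1}\vone .
\]
Choosing first $\theta>0$ and then $\theta'>0$ small gives $(J\vu)_b>u_b$ for
all $b\in L\setminus\{a\}$. For small $t>0$, the point $\vw+t\vu$ satisfies the
subsolution inequality strictly on all of $L$. It remains a subsolution at a
slightly smaller $\eps$, contrary to (B).
\end{IEEEproof}

Let $J^0=J(\vz^0)$ and let $B$ be the support of $\vz^0$. No arc of $J^0$
leaves $B$. If $\spr J^0_B<1$, then $\vz_B^0-t(I-J_B^0)^{-1}\vone$ is a strict
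subsolution on $B$ for small $t$, again contrary to (B). So some class
$K\subseteq B$ has $\spr J_K^0\ge1$, and $K=\bar K$. Let $\vu$ be its Perron
vector, extended by zeros. Lemma~\ref{lem:class}(ii) at $\vz^0+t\vu$ rules out
$\spr J_K^0>1$. Thus $J^0_K\vu_K=\vu_K$.

Let $L\subseteq B$ be the set from which $K$ can be reached. As above, $F_L$
does not depend on $B\setminus L$ on the face of $B$, so $\vz^0_L$ extended by
zeros is a nontrivial subsolution. By (B),
\begin{equation}
 \partial_\eps F_b(\eps^*,\vz^0)>0\quad\text{for some }b\in L.\label{eq:epsdep}
\end{equation}
Conjugating paths shows that $\bar L\subseteq B$.

\subsection{A curve with surplus}
Write $p_a(\vw)=F_a(\vw)-w_a$ for the \term{surplus}, and
$\zeta_a=w_a-z^0_a$. A curve $\vw(\delta)\to\vz^0$ is \term{admissible} if it
equals $\vz(\delta)$ outside $B$ and
\[
 p_a(\vw)\ge-O(\eta/z_{\ba})\quad\text{for all }a.
\]
On $L$ this lower bound is $-o(\delta)$. By (C), the curve $\vz$ is
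admissible.

Positivity and (A) give three comparisons near $\vz^0$. Changing only
coordinates in $B$ alters each $J_{ab}$ by a factor $1+o(1)$. For
$\vw\ge\vz^0$, multiplying the $\zeta_b$ by factors in $[1/2,1]$ alters it by a
bounded factor. Finally, $J_{ab}\lesssim J_{ab}(\vw)$ on the box between
$\vz^0$ and $\vw$. Integrating along a segment, we get
\begin{equation}
 F_a(\vw)-z_a^0\asymp\sum_bJ_{ab}(\vw)\zeta_b\qquad(\vw\ge\vz^0).
 \label{eq:lin}
\end{equation}

\begin{lemma}
\label{lem:boost}
There is an admissible curve $\vw\ge\vz^0$ such that
\begin{equation}
 J_{ab}(\vw)\zeta_b\lesssim\zeta_a\quad\text{for all }a,b,\label{eq:sat}
\end{equation}
and such that $p_a(\vw)\gtrsim\delta$ and $\zeta_a\gtrsim\sqrt\delta$ for all
$a\in K$.
\end{lemma}
\begin{IEEEproof}
Let $T$ raise each coordinate $a\in B$ by $\max(p_a,0)/2$. It preserves
admissibility. For every arc $b\to a$ of $J^0$ with $b\in B$,
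\[
 p_a(T\vw)\ge\min(p_a,p_a/2)+c\max(p_b,0).
\]
So if the surplus is $\gtrsim\delta$ somewhere in $L$, then after $T^\ell$ it
is $\gtrsim\delta$ on all of $K$.

If $\vw\ge\vz^0$ is admissible, then $T^\ell\vw$ satisfies \eqref{eq:sat}. For
$a\notin B$, \eqref{eq:euler} and (C) give
\[
 J_{ab}\zeta_b\le DF_a(\vw)\asymp F_a(\eps^*-\delta,\vz)\asymp z_a=\zeta_a .
\]
The first comparison holds because $w_b/z_b\to1$ for all $b$ and
\eqref{eq:euler} bounds logarithmic derivatives. For $a\in B$, \eqref{eq:lin}
shows that $T$ replaces the order of $\zeta_a$ by that of
$\max(\zeta_a,\max_bJ_{ab}\zeta_b)$. The $J_{ab}$ are bounded and their orders
do not change. Walks with cycles therefore gain nothing, and the orders are
stable after $\ell$ rounds.

By \eqref{eq:epsdep}, $\vz$ has surplus $\gtrsim\delta$ somewhere in $L$. So
$\vz'=T^\ell\vz$ has it on all of $K$. The curve $\vw'=\max(\vz',\vz^0)$ is
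admissible, and we claim that it has surplus $\gtrsim\delta$ somewhere in $K$.
This is clear if $z'_a\ge z^0_a$ for some $a\in K$.

Otherwise $\vw'_K=\vz_K^0$. Suppose that $p_a(\vw')=o(\delta)$ on $K$. Let
$\tilde\vw$ and $\tilde\vz$ be $\vw'$ and $\vz^0$ with their $K$-coordinates
replaced by $\vz'_K$. For $a\in K$, the comparisons and \eqref{eq:lin} give
\[
 F_a(\tilde\vw)-F_a(\tilde\vz)\lesssim F_a(\vw')-z_a^0=o(\delta).
\]
As $\tilde\vw\ge\vz'$, it follows that $F_a(\tilde\vz)>z_a'$ on $K$. On the
face of $B$, the components $F_{L\setminus K}$ do not depend on $K$. So
$\tilde\vz_L$, extended by zeros, is a subsolution that is strict on $K$. This
contradicts Lemma~\ref{lem:class}(ii) and proves the claim.

Now $\vw=T^\ell\vw'$ satisfies \eqref{eq:sat} and has surplus $\gtrsim\delta$
on $K$. By \eqref{eq:sat} and irreducibility, the $\zeta_a$ with $a\in K$ all
have the same order. We are done unless they are $o(\sqrt\delta)$.

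In that case let $a,b\in K$. Near $\vz^0$ the coordinate $b$ is bounded away
from $0$ and $1$, so positivity gives
$|\partial_{b'}J_{ab}|=|\partial_bJ_{ab'}|\le CJ_{ab'}$ for every $b'$.
Integrating, and then using \eqref{eq:lin} and \eqref{eq:sat},
\[
 |J_{ab}(\vw)-J^0_{ab}|\le C\bigl(F_a(\vw)-z^0_a\bigr)=o(\sqrt\delta).
\]
Since $J_K^0\vu_K=\vu_K$, adding $c_0\sqrt\delta\,\vu$ to $\vw$ lowers the
surplus on $K$ by at most $o(\delta)+Cc_0^2\delta$. It lowers no other
surplus. Take $c_0>0$ small and apply $T^\ell$ once more.
\end{IEEEproof}

\subsection{Spreading the surplus}
Fix the curve of Lemma~\ref{lem:boost}. Let $P$ be the set of $a$ for which
$\zeta_{\ba}p_a$ is positive and $\gg\eta$. By \eqref{eq:contra} we have
$K\subseteq P$. This is where the exponent $3/2$ enters. By admissibility,
\begin{equation}
 \zeta_{\ba}|p_a|\lesssim\eta\qquad(a\notin P).\label{eq:offP}
\end{equation}
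Give each ordered pair $b\to a$ the weight
\[
 g(b,a)=(E_a/N)\,\zeta_{\ba}J_{ab}(\vw)\zeta_b .
\]
By \eqref{eq:recip} and \eqref{eq:sat},
\begin{equation}
 g(b,a)=g(\ba,\bb)\lesssim\min(\zeta_a\zeta_{\ba},\,\zeta_b\zeta_{\bb}).
 \label{eq:weight}
\end{equation}
For a set $U$, let $\win(U)$ and $\wout(U)$ be the largest weights entering and
leaving $U$, with an empty maximum equal to zero.

\begin{lemma}
\label{lem:cut}
If $U\supseteq P$, then $\win(U)\lesssim\wout(U)+\eta$.
\end{lemma}
\begin{IEEEproof}
Put $t=\wout(U)+\eta$ and
\[
 X=\{a\notin U:\ \ba\in U,\ \zeta_a\zeta_{\ba}\gg t\}.
\]
We first show that $X$ is empty. Let $v_b=\delta\,d\zeta_b/d\delta$, so that
$v_b\asymp\zeta_b$. For $a\in X$, \eqref{eq:offP} gives $p_a=o(\zeta_a)$.
Differentiating $F_a(\vw)=z_a^0+\zeta_a+p_a$ yields
\[
 \sum_bJ_{ab}(\vw)v_b=(1+o(1))v_a .
\]
Consider a term of this sum that is not $o(v_a)$. It has
$g(b,a)=g(\ba,\bb)\gg t$. Neither pair can leave $U$, so $b\notin U$ and
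$\bb\in U$. By \eqref{eq:weight}, $b\in X$.

If $X$ is nonempty, the positive vector $\mathbf v_X$ thus satisfies
$J_X(\vw)\mathbf v_X=(1+o(1))\mathbf v_X$ in each coordinate. Hence
$\spr J_X(\vw)\to1$ and $\spr J^0_X=1$. So some $a\in X$ lies in a class of
$J^0$ with spectral radius at least one. By Lemma~\ref{lem:class}(i), this
class contains $\ba$. By \eqref{eq:sat}, all its $\zeta_b$ have the same
order, so all its arcs have weight $\asymp\zeta_a\zeta_{\ba}\gg t$. A path in
the class from $\ba\in U$ to $a\notin U$ must leave $U$, a contradiction.

Now suppose that $g(b,a)\gg t$ with $b\notin U$ and $a\in U$. Since $X$ is
empty, \eqref{eq:weight} gives $\ba\in U$ and $\bb\notin U$. Then $\ba\to\bb$
leaves $U$ with weight $\gg t$, which is impossible.
\end{IEEEproof}

Grow sets from $U_0=P$. While $g_k=\wout(U_k)\gg\eta$, form $U_{k+1}$ by adding
the head $a_{k+1}$ of a heaviest pair leaving $U_k$. Let $U_r$ be the last
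set. Lemma~\ref{lem:cut} gives
\begin{equation}
 \win(U_k)\lesssim g_k\ \ (k<r),\qquad \win(U_r)\lesssim\eta.\label{eq:cuts}
\end{equation}
For a large constant $M$, put $\theta_a=0$ on $P$ and
\[
 \theta_{a_k}=\sum_{j=0}^{k-1}M^{r-j}\eta/g_j=o(1).
\]
Move each coordinate back along the curve by its own amount:
\[
 \hat w_a=\begin{cases}w_a((1-\theta_a)\delta)&a\in U_r,\\
 z_a^0&a\notin U_r.\end{cases}
\]
We claim that $\hat\vw$ is a subsolution. Outside $U_r$ the inequality holds
because $\hat\vw\ge\vz^0$.

For $a\in U_r$, compare $\hat\vw$ with $\vw((1-\theta_a)\delta)$, which has the
same coordinate $a$. First raise the coordinates $b\in U_r$ with
$\theta_b<\theta_a$, then lower the others. A coordinate $b\in U_r$ moves by an
amount $\asymp|\theta_a-\theta_b|\zeta_b$, and any other by at most $\zeta_b$.
The comparisons before \eqref{eq:lin} give
\begin{align*}
 \zeta_{\ba}p_a(\hat\vw)\ge{}&(1+o(1))\zeta_{\ba}p_a(\vw)-C\win(U_r)\\
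 &+c\sum_{b\in U_r}g(b,a)(\theta_a-\theta_b)^+\\
 &-C\sum_{b\in U_r}g(b,a)(\theta_b-\theta_a)^+
\end{align*}
for small $\delta$, with $c$ and $C$ independent of $M$.

Let $k$ be the first index with $a\in U_k$. For $b=a_l$ with $l>k$, the pair
$b\to a$ enters each of $U_k,\dots,U_{l-1}$. By \eqref{eq:cuts},
$g(b,a)\lesssim g_j$ for $k\le j<l$. So the last sum is $O(M^{r-k}\eta)$.

If $k=0$, the first term is $\gg\eta$ and the total is positive. If $k\ge1$,
the pair used to add $a$ contributes at least $cM^{r-k+1}\eta$. For large $M$
this exceeds all the losses, by \eqref{eq:offP} and \eqref{eq:cuts}.

Thus, for small $\delta$, $\hat\vw\ge\vz^0$ is a subsolution at $\eps^*$ that is
strict on $K$. This contradicts Lemma~\ref{lem:class}(ii). So
\eqref{eq:contra} is false, and Theorem~\ref{thm:gap} follows.

\section{Proof of Lemma~\ref{lem:stall}}
\label{app:stall}
We may assume $u\ge\chi/\log n$. Fix an integer $r$ and levels
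$\chi=u_0\gg u_1\gg\dots\gg u_r=u$. Let $\tau_l$ be the first time at which
$x\le u_l$ and no variable socket is ready. If the decoder ends with $x\le u$,
all these times occur. We show that this has probability at most
$2^{-r}+o(1)$.

Write $V_d$ for the number of intact nodes of degree $d$, where $d\ge2$. Stop
the process at $\tau_r$, or earlier if a count deviates from its nominal value
by more than $\sqrt n\log n$. The second event has vanishing probability by
Lemma~\ref{lem:conc}. Note that $nu^3\gg\sqrt n\log n$, as $\chi\ge n^{-1/9}$.

After the initial $y$-steps, at most $D$ variable sockets are ready. So
$m=\sum_d dV_d+O(1)$ and $y\asymp x$. The number of ready check sockets is
exactly
\begin{equation}
 R_x=m-2W_2+3W_3=n\psi(y)-2\Delta^{W_2}+3\Delta^{W_3},\label{eq:Rx}
\end{equation}
where $\psi(y)=y(x-2y+y^2)$. Put $\bar y=(1-\delta')h_q(x)$. Since
$\psi(h(x))=0$, we have $\psi(\bar y)=O(x^{3q}+\delta'x^2)$. Therefore, as
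$x\to0$,
\[
 y\sim\frac x2,\quad m\sim\frac{nx^2}2,\quad V_3\sim W_3\sim\frac{nx^3}{24},
\]
while $R_x$ and the $V_d$ with $d\ge4$ are $o(nx^3)$.

It follows that a step of either kind meets a node with three remaining sockets
with probability $(1+o(1))x/4$. Apart from an event of probability $o(x)$, it
otherwise meets a node with two. In particular, every $\xi^G_s$ has
conditional variance $O(x)$ throughout the process.

Fix $l\ge1$ and put $\sigma_l^2=nu_l^3$. Apply \eqref{eq:dev} at $\tau_l$,
where $x\sim u_l$. There are $O(nb^2)$ steps with $x\in[b,2b]$. Their weights
are $O((u_l/b)^2)$, and they are predictable apart from the common factor
$\vz(\tau_l)^{\vk}$. These steps contribute variance $O(nu_l^4/b)$. Summing
over dyadic $b$ shows that every deviation at $\tau_l$ is $O_P(\sigma_l)$. It
also shows that the steps before $\tau_{l-1}$ contribute $o_P(\sigma_l)$. So
does the initial term, which is $O_P(\sqrt n\,u_l^2)$.

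At $\tau_l$ we have $m=\sum_d dV_d$, that is,
\[
 y=\bar y+\frac1{nx}\sum_d d\,\Delta^{V_d}.
\]
Between $y$ and $\bar y$ we have $\psi'\sim-x$. Also
$n\psi(\bar y)=o(\sigma_l)$, because $u_l\ll\chi$,
$\delta'=O(\chi^{3q-2})$ and $\sqrt n\,\chi^{3q-3/2}=1$. Substituting in
\eqref{eq:Rx} gives
\begin{equation}
 0\le R_x(\tau_l)=-Y_l+o_P(\sigma_l),\label{eq:Y}
\end{equation}
where $Y_l$ is the sum over $\tau_{l-1}<s\le\tau_l$ of the bounded martingale
differences
\[
 \sum_d d\Bigl(\frac{u_l}{x}\Bigr)^{d}\xi_s^{V_d}
 +2\Bigl(\frac{u_l}{2y}\Bigr)^{2}\xi_s^{W_2}
 -3\Bigl(\frac{u_l}{2y}\Bigr)^{3}\xi_s^{W_3},
\]
with $x$ and $y$ taken at time $s$.

Put $v=u_l/x$. For either kind of step, the outcomes with two and with three
sockets differ in absolute value by $|2v^2-3v^3|+o(v^2)$. The conditional
variance is thus $\frac x4v^4[(2-3v)^2+o(1)]$. Each step lowers
$m\sim nx^2/2$ by one. If $\tau_l$ occurs, the total conditional variance is
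therefore asymptotic to
\[
 \int_{u_l}^{u_{l-1}}\frac{nx^2}4v^4(2-3v)^2\,dx
 \sim\frac{\sigma_l^2}4\int_0^1(2-3v)^2\,dv=\frac{\sigma_l^2}4 .
\]

If the process stops early, complete each unfinished $Y_l$ with independent fair
$\pm1$ steps until its conditional variance reaches $\sigma_l^2/4$. The sums
use disjoint steps, their increments are bounded, and $\sigma_l\to\infty$. The
martingale central limit theorem~\cite{HH} states that a sum of martingale
differences with vanishing maximum size, and with total conditional variance
tending in probability to a constant, is asymptotically normal with that
variance. Applied to linear combinations, it shows that
$(2Y_l/\sigma_l)_{l=1}^r$ tends to a vector of independent standard normals.

By \eqref{eq:Y}, all the $\tau_l$ occur with probability at most
$2^{-r}+o(1)$. Since $r$ is arbitrary, the lemma follows.

\end{document}
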